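\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ras}{\mathbb{R}_{\geq0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\uM}{\underline{M}}
\newcommand{\oM}{\overline{M}}
\newcommand{\uN}{\underline{N}}
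\newcommand{\oN}{\overline{N}}
\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Short Proof of the Region-Dependent Gain Criterion\\
for Almost Global Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two interconnected $\cC^1$ systems whose Lyapunov gains satisfy one
small gain condition near the origin and another far from it. Stein Shiromoto,
Andrieu and Prieur showed that the origin is almost globally asymptotically
stable if a density inequality holds in the gap between the two regions. In the
plane, they obtained global asymptotic stability if neither the vector field nor
its divergence vanishes in the gap. This note gives a short, self-contained proof
of both theorems. The composite Lyapunov function is never differentiated: it is
minimized over the closure of an orbit, so no smooth intermediate gain and no
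decay rate are needed. One volume lemma then yields the first theorem. Combined
with the Poincar\'e--Bendixson and Jordan curve theorems, the same lemma yields
the second, without boundary integrals.
\end{abstract}

\section{Introduction}

Small gain arguments for feedback loops go back to \cite{Zames}. After the
introduction of input-to-state stability (ISS) in \cite{Sontag}, they were
extended to ISS systems in \cite{JTP}. The Lyapunov version in \cite{JMW} combines
the storage functions $V$ and $W$ of two subsystems into
$U=\max\{\sigma(V),W\}$, where $\sigma$ is a smooth function lying between one
gain and the inverse of the other.

A different tool is the density function of \cite{Rantzer}, for which a
divergence inequality leads to the convergence of almost all solutions. See
\cite{Angeli} for systems with inputs and \cite{Masubuchi} for locally defined
densities.

The two tools are brought together in \cite{SAP}. There, small gain conditions
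are imposed only near the origin and near infinity. A density on the remaining
compact gap gives almost global asymptotic stability. For planar systems, a
Bendixson-type condition and the absence of equilibria in the gap give global
asymptotic stability.

The proof in \cite{SAP} takes a smooth $\sigma$ from \cite[Lemma A.1]{JMW},
bounds the Dini derivative of $U$ case by case, and integrates the bound using
comparison theorems. Its planar part also needs a structure theorem for level
sets of Lipschitz functions and a generalized divergence theorem. The related
works \cite{SAP2,FSD} also differentiate $U$, and \cite{FSD} refers to
\cite{Angeli,SAP} for the density step.

In this note, both theorems of \cite{SAP} are proved from their hypotheses
without these ingredients. Two observations make this possible.
\begin{enumerate}
\item It suffices to know that $U$ drops below its initial value for small
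positive times. This property is read off $V$ and $W$ separately, and involves no
derivative of $\sigma$. One of the given gains can therefore serve as $\sigma$.
Attraction follows by looking at a point where $U$ is smallest on the closure of
an orbit.
\item The planar theorem needs no integral formula of its own. One side of a
closed orbit would carry a bounded set of positive area that the flow, run forward
or backward, maps into itself while increasing its weighted area. The lemma used
for the first theorem rules this out.
\end{enumerate}

The other ideas are borrowed. The form of $U$ is that of \cite{JMW}. Its sublevel
sets are boxes, and invariant boxes are familiar from local small gain theory
\cite{DR} and monotone systems \cite{DIRR}. The minimization is a variant of the
Krasovskii--LaSalle argument \cite{Khalil}. The volume lemma is the Liouville
argument of \cite{Rantzer,Angeli,SAP}, used here only to first order at time zero,
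as for instance in \cite[Proposition 5]{Furtat}. Pulling a null set back by the
flow, and examining both sides of a closed orbit, are steps of \cite{SAP}. The use
of a weight in Bendixson's criterion is due to Dulac, see \cite{GG}.

Section \ref{sec:background} fixes the setting and lists the textbook facts that
are used. The results are stated in Section \ref{sec:results}, illustrated in
Section \ref{sec:illustration} and proved in Section \ref{sec:proofs}. Section
\ref{sec:conclusion} closes the note.

\medskip
{\small\noindent\textbf{Notation.} The closure and interior of a set $\bA$ are
$\cl\bA$ and $\inte\bA$, and $\mu$ is the Lebesgue measure. A continuous function
$U:\R^k\to\Ras$ is \emph{positive definite} if it vanishes exactly at the origin,
and \emph{proper} if its sublevel sets are compact. Write
$\Omega_{\leq c}(U)=\{y:U(y)\leq c\}$, and similarly $\Omega_{<c}(U)$. The class
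$\cK_\infty$ consists of the increasing homeomorphisms $\alpha$ of $\Ras$, with
the convention $\alpha(\infty)=\infty$.\par}

\section{Background and problem statement}\label{sec:background}

\textbf{System under consideration.} Let $f\in\cC^1(\R^{n+m},\R^n)$ and
$g\in\cC^1(\R^{n+m},\R^m)$. The interconnection
\begin{equation}\label{eq:system}
\dot x=f(x,z),\qquad \dot z=g(x,z)
\end{equation}
is abbreviated as $\dot y=h(y)$, with $y=(x,z)$, and its flow is written $Y_t$. A
set is \emph{positively invariant} if the solutions starting in it exist and
remain in it for all $t\geq0$. The origin is \emph{almost globally asymptotically
stable} if it is Lyapunov stable and $Y_t(y)\to0$, as $t\to\infty$, for
$\mu$-almost every $y$.

Fix \emph{storage functions} $V:\R^n\to\Ras$ and $W:\R^m\to\Ras$, that is, locally
Lipschitz, positive definite and proper functions. The Dini derivative of $V$ is
\[
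D_f^+V(x,z)=\limsup_{t\searrow0}\frac{V(x+tf(x,z))-V(x)}{t},
\]
and $D_g^+W$ is defined likewise. The solution starting at $(x,z)$ satisfies
$x(t)=x+tf(x,z)+o(t)$. As $V$ is locally Lipschitz,
$V(x(t))=V(x+tf(x,z))+o(t)$. Hence
\begin{equation}\label{eq:dini}
D_f^+V(x,z)<0\quad\Rightarrow\quad V(x(t))<V(x)\ \text{ for all small }t>0,
\end{equation}
and the same holds for $W$.

Apart from elementary calculus and the change of variables formula, only the
following facts are used. The last two are needed in the planar case alone.
\begin{itemize}
\item \emph{Differentiability of flows} \cite[Chapter 15]{HS}. The flow
$\phi_t(y)$ of a $\cC^1$ field $F$ is $\cC^1$ in $(t,y)$ on its open domain. Each
$\phi_t$ is a diffeomorphism between open sets, and
$\partial_tD\phi_t=DF(\phi_t)D\phi_t$.
\item \emph{Poincar\'e--Bendixson theorem} \cite[Chapter 11]{HS}. A nonempty
compact $\omega$-limit set of a planar $\cC^1$ field that contains no equilibrium
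is a closed orbit.
\item \emph{Jordan curve theorem} \cite[\S63]{Munkres}. The complement of a simple
closed curve in $\R^2$ has two components. Exactly one is bounded, and the curve
is the boundary of each.
\end{itemize}

\textbf{Problem statement.} Gain inequalities for $V$ and $W$ are given near the
origin and near infinity, and a divergence condition is given in between. The aim
is to deduce the stability theorems of \cite{SAP} using only the facts above.

\section{Assumptions and main results}\label{sec:results}

\begin{assumption}\label{ass:gains}
Constants $0\leq\uM<\oM\leq\infty$ and $0\leq\uN<\oN\leq\infty$, gains
$\gamma,\delta\in\cK_\infty$, and positive definite functions
$\lambda_x,\lambda_z$ are given such that
\begin{align}
V(x)\geq\gamma(W(z))&\quad\Rightarrow\quad D_f^+V(x,z)\leq-\lambda_x(x),
\label{eq:V}\\
W(z)\geq\delta(V(x))&\quad\Rightarrow\quad D_g^+W(x,z)\leq-\lambda_z(z)
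\label{eq:W}
\end{align}
at each point of
\[
\bS=\{(x,z):V(x)\leq\oM,\ W(z)\leq\oN\}\cap
\{(x,z):V(x)\geq\uM\text{ or }W(z)\geq\uN\}.
\]
\end{assumption}

\begin{assumption}\label{ass:sgc}
For every $s\in[\uM,\oM]$, $\gamma\circ\delta(s)\leq s$.
\end{assumption}

Call $\sigma\in\cK_\infty$ \emph{admissible} if
\begin{equation}\label{eq:sigma}
\forall s\in[\uM,\oM],\qquad\delta(s)\leq\sigma(s)\leq\gamma^{-1}(s).
\end{equation}
Nothing has to be constructed here, because Assumption \ref{ass:sgc} says that
$\delta$ and $\gamma^{-1}$ are admissible. For an admissible $\sigma$, set
\begin{equation}\label{eq:U}
\begin{gathered}
U(x,z)=\max\{\sigma(V(x)),W(z)\},\\
\widetilde M=\max\{\gamma^{-1}(\uM),\uN\},\qquad
\widehat M=\min\{\delta(\oM),\oN\}.
\end{gathered}
\end{equation}
The function $U$ is continuous, positive definite and proper. It need not be
locally Lipschitz.

\begin{proposition}\label{prop:boxes}
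Under Assumptions \ref{ass:gains} and \ref{ass:sgc}, let $\sigma$ be admissible,
and let $a,b$ be positive real numbers with
$\widetilde M\leq a\leq b\leq\widehat M$. Then $\Omega_{\leq b}(U)$ is positively
invariant, and every solution starting in it reaches $\Omega_{<a}(U)$.
\end{proposition}

As in \cite{SAP}, the assumptions are imposed twice, possibly with different
gains.

\begin{assumption}\label{ass:two}
Assumptions \ref{ass:gains} and \ref{ass:sgc} hold for two sets of data:
\begin{itemize}
\item \emph{local} data (subscript $\ell$), for which $\uM=\uN=0$ and at least one
of $M_\ell:=\oM$ and $N_\ell:=\oN$ is finite;
\item \emph{non-local} data (subscript $g$), for which $\oM=\oN=\infty$ and at
least one of $M_g:=\uM$ and $N_g:=\uN$ is positive.
\end{itemize}
\end{assumption}

Choose any admissible $\sigma_\ell$ and $\sigma_g$. The numbers $\widehat M_\ell$
and $\widetilde M_g$ given by \eqref{eq:U} are positive and finite. Define the
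compact sets
\[
\bL=\Omega_{\leq\widehat M_\ell}(U_\ell),\qquad
\bK=\Omega_{\leq\widetilde M_g}(U_g),\qquad
\bR=\cl(\bK\setminus\bL).
\]
Since $\bL$ is a neighbourhood of the origin, $0\notin\bR$.

\begin{corollary}\label{cor:LK}
Under Assumption \ref{ass:two}, the following hold.
\begin{enumerate}
\item[(i)] The origin is Lyapunov stable, $\bL$ is positively invariant, and every
solution starting in $\bL$ tends to the origin.
\item[(ii)] The set $\bK$ is positively invariant, and every solution exists for
all $t\geq0$ and reaches $\inte\bK$.
\end{enumerate}
\end{corollary}

The gap $\bR$ is handled by the next lemma.

\begin{lemma}\label{lem:volume}
Let $F\in\cC^1(\R^k,\R^k)$ and $\rho\in\cC^1(\R^k\setminus\{0\},\Ras)$. Let $\bE$
be a bounded Borel set, with $0\notin\cl\bE$, that is positively invariant for
$\dot y=F(y)$. If $\diverg(\rho F)>0$ almost everywhere on $\bE$, then
$\mu(\bE)=0$.
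\end{lemma}

\begin{theorem}\label{thm:almost}
Under Assumption \ref{ass:two}, suppose that there is
$\rho\in\cC^1(\R^{n+m}\setminus\{0\},\Ras)$ with $\diverg(\rho h)>0$ almost
everywhere on $\bR$. Then the origin of \eqref{eq:system} is almost globally
asymptotically stable.
\end{theorem}

\begin{theorem}\label{thm:planar}
Under Assumption \ref{ass:two} with $n=m=1$, suppose that there is
$\rho\in\cC^1(\R^2\setminus\{0\},\Ras)$ such that neither $h$ nor
$\diverg(\rho h)$ has a zero in $\bR$. Then the origin of \eqref{eq:system} is
globally asymptotically stable.
\end{theorem}

\begin{remark}
Theorem \ref{thm:almost} contains \cite[Theorem 3.6]{SAP}, and Theorem
\ref{thm:planar} with $\rho\equiv1$ contains \cite[Theorem 3.7]{SAP}. Indeed, the
functions $U_\ell$ and $U_g$ built in \cite{SAP} have the form \eqref{eq:U}, where
$\sigma$ is either a smooth function between $\delta$ and $\gamma^{-1}$ or the
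mean of the two. Both choices are admissible, and with them $\bR$ is the set
considered there.

Several hypotheses of \cite{SAP} are not used: global ISS of each subsystem, the
ordering ``$M_\ell<M_g$ or $N_\ell<N_g$'', strict positivity of $\rho$ on $\bR$,
and strictness in Assumption \ref{ass:sgc}. The last can be dropped because the
premises of \eqref{eq:V} and \eqref{eq:W} include the case of equality. The proofs
do not require $\bL$ to lie in $\bK$, or $\bR$ to be connected.
\end{remark}

\section{Illustration}\label{sec:illustration}

An elementary example shows how the sets are computed. Let
$\varphi(s)=4s^3/(1+s^4)$ and
\[
\dot x=-x+\varphi(z),\qquad\dot z=-z-\varphi(x),
\]
with $V(x)=|x|$ and $W(z)=|z|$. Since $f(2,1)=g(1,-2)=0$, gains satisfying
\eqref{eq:V} and \eqref{eq:W} on the whole plane must have $\gamma(1)>2$ and
$\delta(1)>2$. Then $\gamma\circ\delta(1)>1$, so no global small gain condition
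holds for these storage functions.

On the other hand, $|\varphi(s)|\leq|s|/4$ for $|s|\leq1/4$, and $|\varphi|\leq3$
everywhere. Thus, if $|x|\geq|z|$ and $|x|\notin(1/4,6)$,
\[
D_f^+V(x,z)\leq-|x|+|\varphi(z)|\leq-|x|/2,
\]
and symmetrically for $W$. Assumption \ref{ass:two} therefore holds with all gains
equal to the identity, $M_\ell=N_\ell=1/4$ and $M_g=N_g=6$. Taking $\sigma_\ell$
and $\sigma_g$ to be the identity too gives $\bL=[-1/4,1/4]^2$ and $\bK=[-6,6]^2$.

At an equilibrium, $x$ has the sign of $z$ and $z$ has the sign of $-x$, so both
vanish. As $\diverg h\equiv-2$, Theorem \ref{thm:planar} applies with
$\rho\equiv1$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:boxes}}

\textsc{First part} (descent). It is shown that
\begin{equation}\label{eq:descent}
U(y)\in[a,b]\quad\Rightarrow\quad U(Y_t(y))<U(y)\ \text{ for all small }t>0.
\end{equation}
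Let $y=(x,z)$, $r=U(y)\in[a,b]$ and $s=\sigma^{-1}(r)$. Then $V(x)\leq s$ and
$W(z)\leq r$, with equality in at least one of the two. By \eqref{eq:sigma} and
\eqref{eq:U},
\[
\uN\leq r\leq\oN,\qquad
\sigma(\uM)\leq\gamma^{-1}(\uM)\leq r\leq\delta(\oM)\leq\sigma(\oM).
\]
Hence $s\in[\uM,\oM]$ and $y\in\bS$. Evaluating \eqref{eq:sigma} at $s$ gives
$\gamma(r)\leq s$ and $\delta(s)\leq r$.

If $V(x)=s$, then $x\neq0$ and $V(x)\geq\gamma(r)\geq\gamma(W(z))$, so
\eqref{eq:V} and \eqref{eq:dini} give $V(x(t))<s$ for all small $t>0$. If
$V(x)<s$, continuity gives the same conclusion. Likewise, $W(z(t))<r$ for all
small $t>0$: either $W(z)<r$, or $z\neq0$ and
$W(z)=r\geq\delta(s)\geq\delta(V(x))$, in which case \eqref{eq:W} applies. This
proves \eqref{eq:descent}.

\textsc{Second part} (invariance). Let $U(y)\leq b$. If $U(Y_T(y))>b$ for some
$T>0$, then \eqref{eq:descent} fails at the point $Y_\tau(y)$, where $\tau$ is the
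last time in $[0,T]$ with $U(Y_\tau(y))=b$. So the solution stays in the compact
set $\Omega_{\leq b}(U)$, and it exists for all $t\geq0$.

\textsc{Third part} (attraction). The set $\Gamma=\cl\{Y_t(y):t\geq0\}$ is a
compact subset of $\Omega_{\leq b}(U)$, and it is positively invariant by
continuity of the flow. Let $p$ minimize $U$ on $\Gamma$. Then
$U(Y_t(p))\geq U(p)$ for all $t\geq0$, so \eqref{eq:descent} forces $U(p)<a$. By
continuity of $U$, some point $Y_t(y)$ lies in $\Omega_{<a}(U)$.
\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:LK}}

For the local data, $\widetilde M_\ell=0$. By Proposition \ref{prop:boxes}, each
set $\Omega_{\leq a}(U_\ell)$ with $0<a\leq\widehat M_\ell$ is positively
invariant and is reached from every point of $\bL$. These sets form a basis of
neighbourhoods of the origin, which gives (i). For the non-local data,
$\widehat M_g=\infty$. Proposition \ref{prop:boxes}, with $a=\widetilde M_g$ and
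arbitrary $b\geq a$, gives (ii).\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:volume}}

Let $\phi_t$ be the flow of $F$. As $t\searrow0$, uniformly on the compact set
$\cl\bE$, $\phi_t(y)=y+tF(y)+o(t)$ and $D\phi_t(y)=I+tDF(y)+o(t)$. In particular,
$\det D\phi_t=1+t\diverg F+o(t)$. Since $\phi_t(\bE)\subset\bE$ and $\rho\geq0$, a
change of variables yields
\[
\int_\bE\rho\,d\mu\geq\int_{\phi_t(\bE)}\rho\,d\mu
=\int_\bE(\rho\circ\phi_t)\det D\phi_t\,d\mu
=\int_\bE\rho\,d\mu+t\int_\bE\diverg(\rho F)\,d\mu+o(t).
\]
Thus $\int_\bE\diverg(\rho F)\,d\mu\leq0$. The integrand is positive almost
everywhere on $\bE$, so $\mu(\bE)=0$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:almost}}

By Corollary \ref{cor:LK}, the origin is stable, and the initial conditions that
it does not attract form the positively invariant Borel set
$\bZ=\{y:Y_j(y)\notin\bL\text{ for all }j\in\mathbb N\}$. The set $\bZ\cap\bK$ is
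positively invariant and lies in $\bR$, so it is null by Lemma \ref{lem:volume}.
Every solution eventually stays in $\bK$, hence
\[
\bZ\subset\bigcup_{j\in\mathbb N}Y_j^{-1}(\bZ\cap\bK).
\]
Each $Y_j$ is a diffeomorphism onto its image, so each set in this union is null.
Therefore $\mu(\bZ)=0$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:planar}}

Stability is given by Corollary \ref{cor:LK}. Suppose that some solution does not
tend to the origin.

\textsc{First part} (a closed orbit). This solution eventually stays in
$\bK\setminus\bL$, so its $\omega$-limit set is a nonempty compact subset of
$\bR$. It contains no equilibrium and, by the Poincar\'e--Bendixson theorem, is a
closed orbit $C$. By Corollary \ref{cor:LK}, $C$ is disjoint from $\bL$ and meets
$\inte\bK$. Hence there is an open disc $\bB\subset\bK\setminus\bL$ centered at a
point of $C$. Let $\varepsilon\in\{1,-1\}$ be the constant sign of
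$\diverg(\rho h)$ on $\bB$.

\textsc{Second part} (choice of a side). By uniqueness, no solution leaves a
component of $\R^2\setminus C$, in either direction of time. For a suitable
component $\bG$, the set
\[
\bA=\bG\cap(\bK\setminus\bL)
\]
is positively invariant for $\dot y=\varepsilon h(y)$, as is now checked.

If $\varepsilon=1$, let $\bG$ be the component that does not contain the origin.
No solution in $\bG$ tends to the origin, so $\bG\cap\bL=\emptyset$. Thus
$\bA=\bG\cap\bK$, which is positively invariant.

If $\varepsilon=-1$, let $\bG$ be the bounded component. The set $\bG\cup C$ is
compact and invariant in both directions of time. By Corollary \ref{cor:LK}, it is
covered by finitely many of the open sets $Y_t^{-1}(\inte\bK)$, $t\geq0$. If $T$
is the largest of these times, positive invariance of $\bK$ gives
$\bG\cup C=Y_T(\bG\cup C)\subset\bK$. Thus $\bA=\bG\setminus\bL$. This set is
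invariant in backward time, because $\bL$ is invariant in forward time.

\textsc{Third part} (contradiction). The continuous function $\diverg(\rho h)$ has
no zero in $\bA\subset\bR$, so it keeps its sign along any solution that stays in
$\bA$. Consequently,
\[
\bE=\{y\in\bA:\varepsilon\diverg(\rho h)(y)>0\}
\]
is also positively invariant for $\dot y=\varepsilon h(y)$. Lemma
\ref{lem:volume}, with $F=\varepsilon h$, gives $\mu(\bE)=0$. But $\bE$ contains
the open set $\bB\cap\bG$, which is nonempty because $C$ is the boundary of $\bG$.
This contradiction shows that every solution tends to the origin.
\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

Under a local and a non-local small gain condition, the two criteria of
\cite{SAP} rest on the descent property \eqref{eq:descent} and on Lemma
\ref{lem:volume}. Neither requires $U$ to be more than continuous, and neither
involves the geometry of its level sets. The argument is qualitative: it does not
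supply the locally Lipschitz Lyapunov function and the decay estimate that are
built along the way in \cite{SAP}, since the two theorems do not need them.

\end{document}
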